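# Time-Uniform Generalization Bounds for the Unadjusted Langevin Algorithm and Their Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin diffusion, that is, gradient flow perturbed by Gaussian noise, is a standard model of noisy training. For a bounded loss, $n$ samples and inverse temperature $\beta$, its generalization gap is known to be $O(\sqrt{\beta/n})$ at all times, whatever the dimension and the weight decay $\lambda$. This paper shows that the guarantee fails at every positive step size $h$. When $h^4\beta^2/\lambda$ is a large multiple of $n+\beta+\log(1/h)$, there is a bounded, Lipschitz and smooth loss in dimension $O(n)$ on which the discretized algorithm reaches a gap close to one. Conversely, at fixed temperature and under higher-order smoothness, discretization adds only $O(h+h^4/\lambda)$ to the bound on the mutual information between an iterate and the data. Two thresholds follow. At fixed step size and weight decay, the critical inverse temperature has order $\sqrt n$, whereas the diffusion generalizes for all $\beta=o(n)$. At fixed temperature, the critical step size has order $(\lambda n)^{1/4}$.

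## 1. Introduction

Adding noise to an optimizer limits the information that it extracts from its training set. Most guarantees of this kind charge for every iteration, so they become vacuous in long runs. A *time-uniform* bound holds however long training lasts.

For example, consider the Langevin diffusion on the training loss $L_S$,

$$dW_t=-\nabla L_S(W_t)\,dt-\frac{\lambda}{\beta}W_t\,dt+\sqrt{2/\beta}\,dB_t,\qquad W_0\sim\mathcal N(0,\lambda^{-1}I_d).\tag{1}$$

A result of Harel et al. [1] implies that, for losses in $[0,1]$, its average generalization gap never exceeds $\sqrt{\beta/(2n)}$. The temperature alone thus prevents overfitting.

What is run in practice is a discretization, the *unadjusted Langevin algorithm* (ULA):

$$W_{k+1}=W_k-h\nabla L_S(W_k)-\frac{h\lambda}{\beta}W_k+\sqrt{2h/\beta}\,\xi_k,\qquad W_0\sim\mathcal N(0,\lambda^{-1}I_d),\tag{2}$$

where the $\xi_k$ are independent standard Gaussian vectors. The argument of [1] needs control of the stationary law, which is not available for (2). For Lipschitz losses, the analysis of Mou et al. [2] gives a time-uniform bound of order $\beta/\sqrt{\lambda n}$. This bound requires $\beta\ll\sqrt{\lambda n}$ and does not improve as $h\to0$.

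To our knowledge, it has remained open whether the difference between the two bounds is real. In this paper, we show that it is, even for smooth losses and arbitrarily small step sizes.

### 1.1. Main Contributions

- In Theorem 1, we show that the average generalization gap of ULA can exceed $1-\varepsilon$ as soon as
$$h^4\beta^2/\lambda\ \ge\ C_\varepsilon\big(n+\beta+\log(1/h)\big).\tag{3}$$
The loss lies in $[0,1]$, and its gradient and Hessian have norm at most one.

- In Theorem 2, we bound the gap at every iteration by
$$\sqrt{\frac{\beta+Ch+Ch^4/\lambda}{2n}},$$
where $C$ depends only on $\beta$ and a regularity parameter. This recovers the diffusion bound as $h\to0$. By Theorem 1, the fourth power cannot be improved.

- In Corollary 1, we identify the orders of the critical temperature and of the critical step size. Across each, the worst-case gap passes from zero to one.

- In Proposition 1, we show that the failure also occurs for a single neuron, after polynomially many iterations.

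### 1.2. Related Work

Mutual information (MI) bounds on generalization originate in [3,4]. Their applications to noisy iterative algorithms [5,6] sum a contribution from each iteration. Bounds that stay finite in time appear in [2,7–10]. They involve the weight decay, or contraction and log-Sobolev constants, and they deteriorate as the confinement weakens. The bound of [1] has no such dependence. We know of no earlier lower bound that separates ULA from the diffusion in this setting.

In sampling, Vempala and Wibisono [11] bound the relative entropy bias of ULA. At fixed $\beta$, their bias term has order $hd/\lambda$ in our setting. Order $h^2$ is available on finite horizons under more smoothness [12]. Our upper bound combines the interpolation argument of [11], the idea of a modified invariant measure [13,14], and the heat-flow transport map of Kim and Milman [15].

Our lower bound uses a *ratchet*, a periodic potential that produces net motion when driven out of equilibrium [16]. Sivak et al. [17] observed that a Langevin integrator acts as such a drive. Attaching random bits to exponentially many nearly orthogonal directions is a device of Feldman [18].

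### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm, $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for MI. Relative Fisher information is $J(p\|\nu)=\mathbb E_p|\nabla\log(dp/d\nu)|^2$. The nuclear norm $\|T\|_*$ of a tensor is the infimum of $\sum_i|x_{i1}|\cdots|x_{ij}|$ over all representations $T=\sum_i x_{i1}\otimes\cdots\otimes x_{ij}$. Constants $c,C>0$ may change from line to line.

## 2. Problem Definition

The training set $S=(Z_1,\dots,Z_n)$ is drawn i.i.d. from $P_Z$. For a loss $\ell$ on $\mathbb R^d\times\mathcal Z$, the population and training losses are

$$L(w)=\mathbb E\,\ell(w,Z),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

The *average generalization gap* of (2) at iteration $k$ is

$$\Delta_k=\mathbb E\,[L(W_k)-L_S(W_k)],$$

where the expectation covers the data, the initialization and the noise. Throughout, $0<h\le1/2$, $\beta\ge1$ and $0<\lambda\le\beta$. We abbreviate $\eta=h/\beta$ and $\alpha=1-\eta\lambda$.

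**Assumption 1.** The loss takes values in $[0,1]$ and is twice continuously differentiable in $w$, with $|\nabla\ell|\le1$ and $\|\nabla^2\ell\|_{\rm op}\le1$.

## 3. Known Time-Uniform Bounds

In this section, we state the MI bound and the two guarantees that our results connect.

**Lemma 1** ([4]). *For a loss in $[0,1]$, any randomized output $W$ and any distribution $Q$ that does not depend on $S$,*

$$|\mathbb E[L(W)-L_S(W)]|\le\sqrt{\frac{I(W;S)}{2n}},\qquad I(W;S)\le\mathbb E\,D(P_{W|S}\|Q).$$

**Lemma 2** ([1], Section 2.1). *Suppose that, given $S$, a time-homogeneous Markov process starts from $Q$ and has a stationary law proportional to $e^{-\beta L_S}Q$, with $0\le L_S\le1$. Then $D(P_{W_t|S}\|Q)\le\beta$ for all $t$.*

These lemmas give the bound $\sqrt{\beta/(2n)}$ for (1), and also for the Metropolis-adjusted version of (2). For ULA itself, the following is an in-expectation form of the bound in [2].

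**Lemma 3.** *Under Assumption 1, $\sup_k|\Delta_k|\le C\beta/\sqrt{\lambda n}$ for a universal constant $C$.*

A short proof is included in Appendix C.

## 4. Time-Uniform Bounds for the Unadjusted Langevin Algorithm

We first show that Lemma 2 has no counterpart for ULA. We then derive the correction that discretization requires.

### 4.1. Lower Bound

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If (3) holds, then there are a dimension $d\le C_\varepsilon n$, a distribution $P_Z$ and an infinitely differentiable loss satisfying Assumption 1 such that*

$$\lim_{k\to\infty}\Delta_k\ge1-\varepsilon.$$

*Proof.* See Appendix B. ∎

To explain the mechanism, consider a periodic loss $\varphi$ on the line. The diffusion has no net motion on such a loss. ULA, which alternates gradient steps and noise steps, behaves over long distances as though it were pushed by the constant force

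$$\frac{h^2}{6}\,\overline{\varphi'\varphi''^2}+O(h^3).$$

Here the bar denotes the average over a period. Lemma A1 makes this precise, uniformly in $\beta\ge1$.

Weight decay balances this force only at a distance of order $h^2\beta/\lambda$. Along the way, the force does work of order $h^4\beta^2/\lambda$, measured in units of the temperature. A bounded loss can therefore create arbitrarily deep traps. Our construction lets the data set the sign of the force, so that traps form only where the training loss is atypically small.

### 4.2. Upper Bound

For the converse, we need more regularity.

**Assumption 2.** The loss takes values in $[0,1]$ and is six times continuously differentiable in $w$. For some $B\ge1$, we have $\|\nabla^j\ell\|_*\le B$ for $1\le j\le6$, and $\lambda d\le B$.

The derivative condition holds, with no dependence on $d$, for losses $\varphi(\langle w,x\rangle,y)$ with $|x|\le1$ and six bounded derivatives. The condition on $\lambda d$ bounds the weight-decay force at initialization. The example of Theorem 1 satisfies Assumption 2 with $B=\beta^5$, as verified in Appendix B.

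**Theorem 2.** *Under Assumption 2, there is a constant $C$, depending only on $\beta$ and $B$, such that for every $k$,*

$$I(W_k;S)\le\beta+Ch+\frac{Ch^4}{\lambda},\qquad|\Delta_k|\le\sqrt{\frac{\beta+Ch+Ch^4/\lambda}{2n}}.$$

*Proof.* See Appendix C. ∎

The first-order bias of ULA amounts to a bounded change of potential, whose information cost does not grow as $\lambda\to0$. Only the residual force, of order $h^2$, can accumulate over long distances. It contributes its square divided by $\lambda$.

### 4.3. Discussion on Bounds

Theorem 1 shows that Lemma 3 locates the onset of overfitting when $h$ is fixed, and that Theorem 2 does so when $\beta$ is fixed. It also shows that the Metropolis correction matters statistically. On the loss of Theorem 1, adding the correction reduces the long-run gap from nearly one to at most $\sqrt{\beta/(2n)}$.

Our tightness claims concern these thresholds. We do not determine how fast the gap vanishes below them. Moreover, the constant in Theorem 2 is exponential in $\beta$, so the bounds need not match when $h\to0$ and $\beta\to\infty$ together.

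## 5. Applications

### 5.1. Critical Temperature and Critical Step Size

Let $\Delta^*$ be the supremum of $|\Delta_k|$ over all $k$, $d$, $P_Z$ and $\ell$ allowed by the stated assumption. Substitution in Lemma 3 and Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $n\to\infty$.*

*(a) Fix $h$ and $\lambda$, and impose Assumption 1. Then $\Delta^*\to0$ if $\beta/\sqrt n\to0$, and $\Delta^*\to1$ if $\beta/\sqrt n\to\infty$.*

*(b) Fix $\beta$ and $B\ge\beta^5$, impose Assumption 2, and let $\log(1/h)=O(n)$. Then $\Delta^*\to0$ if $h/(\lambda n)^{1/4}\to0$, and $\Delta^*\to1$ if $h/(\lambda n)^{1/4}\to\infty$.*

As a further illustration, take $\lambda=1$ and $\beta=n^{0.9}$. The gap of the diffusion is at most $n^{-0.05}$ at all times. By Theorem 1, the worst-case gap of ULA tends to one whenever $hn^{0.2}\to\infty$.

### 5.2. A Single Neuron

The example of Theorem 1 may take exponentially long to overfit. With weaker weight decay, polynomial time and a simpler model suffice.

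**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all $n$, $h$ and $1\le\beta\le n$, there exist $\lambda\ge(h/n)^C$, $d\le Cn^2$ and a function $\varphi$ such that the loss $\ell(w,z)=\varphi(\langle w,z\rangle)$, with $Z$ uniform on the standard basis, satisfies Assumption 1 and*

$$\Delta_k\ge1-\varepsilon\quad\text{for all }k\ge(n/h)^C.$$

*Proof.* See Appendix D. ∎

## 6. Conclusions

Temperature alone controls the generalization of the Langevin diffusion, but not that of its Euler discretization. A second-order ratchet effect lets the algorithm overfit once $h^4\beta^2/\lambda$ sufficiently exceeds the sample size, and this threshold has the right order when either $h$ or $\beta$ is fixed. The joint regime, the rate below the threshold, and the effects of mini-batches and decreasing step sizes remain open.

## Appendix A. Ratchet Lemmas

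Let $\psi(s)=\cos s-\sin2s$. Direct computation gives

$$|\psi|\le2,\qquad|\psi''|\le5,\qquad\overline{\psi'\psi''^2}=\tfrac32,\qquad\psi'(\pi-s)=\psi'(s).$$

**Lemma A1.** *There are universal constants $h_0\le1/6$ and $C_0$ with the following property. Let $h\le h_0$, $\beta\ge1$, $0\le a\le1$ and $|f|\le h^2$, and suppose that*

$$\theta:=a^3h^2/4-f\ge C_0h^3.$$

*Set $r=h\theta^2e^{-C_0\beta a}/32$. Then there are $\theta'\in[\theta/4,\theta]$ and a decreasing function $\Phi$ such that, for all $s$,*

$$e^{-C_0\beta a}\le\Phi(s)e^{\beta\theta's}\le e^{C_0\beta a},\qquad-\Phi'(s)/\Phi(s)\ge\theta'e^{-C_0\beta a},\tag{A1}$$

*and, for standard Gaussian $\xi$,*

$$\mathbb E\,\Phi\big(m+\sqrt{2h/\beta}\,\xi\big)\le e^{-r}\Phi(s)\quad\text{whenever } m\ge s-h(a\psi'(s)+f).\tag{A2}$$

*Proof.* We follow the level sets of $\Phi$ under the heat flow, and choose $\Phi$ so that they move like the gradient step. All implied constants are universal.

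*Motion of level sets.* Let $u$ be smooth and $2\pi$-periodic, with mean $\overline u=-\theta'<0$. Define

$$U(s)=\int_0^su,\qquad\Phi(s)=\beta\theta'\int_s^\infty e^{\beta U},\qquad\Phi_\tau(s)=\mathbb E\,\Phi\big(s+\sqrt{2\tau/\beta}\,\xi\big).$$

Each $\Phi_\tau$ is decreasing, and $\partial_\tau\Phi_\tau=\Phi_\tau''/\beta$. The Cole–Hopf transform $u_\tau=\Phi_\tau''/(\beta\Phi_\tau')$ is periodic and solves

$$\partial_\tau u_\tau=u_\tau''/\beta+2u_\tau u_\tau',\qquad u_0=u.$$

Let $y_\tau(s)$ solve $\dot y_\tau=-u_\tau(y_\tau)$ with $y_0=s$. Since $\partial_\tau\Phi_\tau=u_\tau\Phi_\tau'$, we have

$$\Phi_h(y_h(s))=\Phi(s).\tag{A3}$$

Suppose the Sobolev norm $\|u\|_{H^7}$ is bounded by a universal constant. The standard energy estimate $\frac d{d\tau}\|u_\tau\|_{H^7}^2\le C\|u_\tau\|_{H^7}^3$ holds uniformly in $\beta$, because the viscous term contributes a nonpositive amount. Hence $u_\tau$ is bounded in $C^6$ for $\tau\le h_0$, if $h_0$ is small.

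Write $N_j(u)=(\partial_\tau-u_\tau\partial_s)^ju_\tau|_{\tau=0}$. This is a polynomial in $1/\beta$, $u$ and the first $2j$ derivatives of $u$. For $j\ge1$, every term contains a derivative of $u$. Taylor's theorem gives

$$y_h(s)=s-h\Big(u+\frac h2N_1(u)+\frac{h^2}6N_2(u)\Big)(s)+O(h^4).\tag{A4}$$

Here $N_1(u)=u''/\beta+uu'$ has mean zero for every periodic $u$. So does its $\tau$-derivative along the flow. Integrating by parts,

$$\overline{N_2(u)}=-\overline{u\,N_1(u)'}=\overline{u'N_1(u)}=\overline{uu'^2}.$$

*Choice of $u$.* Set

$$g=a\psi'+f+\frac\theta2,\qquad g_1=g-\frac h2N_1(g),\qquad u=g-\frac h2N_1(g_1)-\frac{h^2}6N_2(g).$$

These are trigonometric polynomials of bounded degree with bounded coefficients. Since $u-g=O(h)$ and $u-g_1=O(h^2)$, equation (A4) becomes

$$y_h(s)=s-hg(s)+O(h^4).$$

Furthermore,

$$\overline u=\overline g-\frac{h^2}6\overline{gg'^2}=f+\frac\theta2-\frac{a^3h^2}4+O(h^4)=-\frac\theta2+O(h^4).$$

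Thus $\theta'\in[\theta/4,\theta]$ when $C_0$ is large. Since $u-\overline u=O(a)$, we have $U(s)=-\theta's+O(a)$, which yields (A1).

*Contraction.* For large $C_0$,

$$y_h(s+h\theta/8)\le s-hg(s)+(1+5h)\frac{h\theta}8+Ch^4\le s-h(a\psi'(s)+f)\le m.$$

By monotonicity, (A3) and (A1), it follows that $\Phi_h(m)\le\Phi(s+h\theta/8)\le e^{-r}\Phi(s)$. ∎

We next include weight decay. For $0<a\le1$, define

$$F=\frac{a^3h^2}4,\qquad R_1=\frac{\beta F}{2\lambda},\qquad\Gamma=\lambda R_1^2=\frac{a^6h^4\beta^2}{64\lambda}.\tag{A5}$$

**Lemma A2.** *Let $h\le\min\{h_0,a^3/(8C_0)\}$. Take $\Phi$ and $r$ from Lemma A1 with $f=F/2$, so that $\lambda R_1/4\le\beta\theta'\le\lambda R_1$. Suppose $s_{k+1}=m(s_k)+\sqrt{2h/\beta}\,\xi_k$, where*

$$m(s)\ge s-h\big(a\psi'(s)+\lambda s/\beta\big).$$

*Then $\mathbb E[\Phi(s_{k+1})\mid s_k]\le e^{-r}\Phi(s_k)$ whenever $s_k\le R_1$, and*

$$\mathbb E\,\Phi(s_k)\le e^{-rk}\,\mathbb E\,\Phi(s_0)+2\Phi(R_1)/r.\tag{A6}$$

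*Proof.* For $s\le R_1$ we have $\lambda s/\beta\le F/2$, so (A2) applies. The lower bound on $m(s)$ is nondecreasing in $s$. Hence for $s>R_1$ we may apply (A2) at $R_1$, which bounds the conditional expectation by $\Phi(R_1)$. Iterate, using $1-e^{-r}\ge r/2$. ∎

**Rescaling.** If $W_k$ is ULA for the loss $\ell(\omega w,z)$ with parameters $(h,\beta,\lambda)$, then $\omega W_k$ is ULA for $\ell(w,z)$ with parameters $(\omega^2h,\beta,\lambda/\omega^2)$. The two gaps agree, and the $j$th derivatives of the first loss carry a factor $\omega^j$.

## Appendix B. Proof of Theorem 1

It suffices to prove a gap of $1-11\varepsilon$ for $\varepsilon<1/20$. Constants may depend on $\varepsilon$. By rescaling with a small constant $\omega$, we may assume that $h$ is below any required constant, and we need only bound the first two derivatives of the loss by a universal constant $B_0$.

Use (A5) with $a=\varepsilon^2$, and set $\delta=2^{-9}$ and $R=\delta R_1$. We write $o(\Gamma)$ for any quantity of absolute value at most

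$$C\big(n+\beta+\log(1/h)+\log\Gamma\big).$$

Only finitely many such bounds are used. By (3), a large $C_\varepsilon$ makes them all smaller than any prescribed multiple of $\Gamma$.

Since $R_1=2\Gamma/(\beta F)$ and $\beta/\lambda=4\Gamma/(\beta F^2)$, both $R$ and $\beta/\lambda$ exceed any prescribed constant. Also, $R$, $\beta/\lambda$, $1/\lambda$ and $1/(\eta\lambda)$ are all $e^{o(\Gamma)}$.

### B.1. Construction

Let $K=\lceil\varepsilon^{-n-1}\rceil$. Random sign vectors and Hoeffding's inequality give unit vectors $v_1,\dots,v_K$ in dimension $d=O(\log K)=O(n)$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$.

For a given $j$, write $w=sv_j+y$ with $y\perp v_j$. Define a truncated *cone* and its *core* by

$$\mathcal C_j=\{s\ge R,\ |y|\le s/8\},\qquad\mathcal C_j^\circ=\{s\ge R+1,\ |y|\le s/8-1\}.$$

The axes are at least $60^\circ$ apart and the half-angles are below $8^\circ$. Distinct cones are therefore at distance at least $R/3$.

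Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function

$$\chi_j(w)=\zeta(s-R)\,\zeta(s/8-|y|)$$

is smooth, vanishes outside $\mathcal C_j$, and equals one on $\mathcal C_j^\circ$.

Let $Z\in\{0,1\}^K$ have independent Bernoulli($\varepsilon$) coordinates, and set

$$\ell(w,z)=1-2\varepsilon+\sum_{j=1}^K\chi_j(w)\Big[-(1-4\varepsilon)z_j+\varepsilon(z_j-1+\varepsilon)\,\psi(\langle v_j,w\rangle)\Big].$$

At most one summand is nonzero at any point. Hence $\ell\in[0,1]$, and its first two derivatives are bounded by a universal constant.

To check Assumption 2, note that a summand depends on $|y|$ only where $|y|\ge R/16$. There, the $i$th derivative of $|y|$ is $|y|^{1-i}$ times a bounded combination of tensor products of $y/|y|$ and at most $i-1$ projection matrices. The chain rule gives $\|\nabla^i\ell\|_*\le C(1+d/R)^{i-1}$ for $i\le6$. Since $d/R\le\beta$, the rescaled loss has nuclear norms at most $\beta^5$ for small $\omega$. Condition (3) also gives $\lambda d\le\beta^2$.

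Let $m_j$ be the sample mean of the $j$th coordinate, and let $A$ be the union of the cores with $m_j>1-\varepsilon$. We have

$$L(w)-L_S(w)=\sum_j\chi_j(w)(m_j-\varepsilon)\big(1-4\varepsilon-\varepsilon\psi(\langle v_j,w\rangle)\big).$$

This is at least $1-8\varepsilon$ on $A$, and at least $-\varepsilon$ everywhere.

With probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$, some $m_j$ equals one. Fix such a sample, and relabel so that $m_1=1$.

For every sample, the chain has a positive continuous transition density and a contracting linear drift with a bounded perturbation. It therefore converges in total variation to a unique stationary law $\mu$ [20]. It remains to show that $\mu(A)\ge1-\varepsilon$ for the fixed sample, since then

$$\lim_k\Delta_k\ge(1-\varepsilon)^2(1-8\varepsilon)-\varepsilon\ge1-11\varepsilon.$$

### B.2. Two Elementary Estimates

Started from $x$, the chain satisfies

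$$W_k=\alpha^kx+Y_k+G_k,\qquad|G_k|\le B_0\min\{hk,\beta/\lambda\},\tag{A7}$$

where $Y_k=\sqrt{2\eta}\sum_{i<k}\alpha^{k-1-i}\xi_i$ and $G_k$ collects the gradient terms. The coordinates of $Y_k$ have variance at most $2/\lambda$, so

$$\mathbb P(|Y_k|\ge b)\le2^{d/2}e^{-\lambda b^2/8}.\tag{A8}$$

Call a stretch of $e^{o(\Gamma)}$ steps *quiet* if $|Y_k|\le R/100$ throughout, with $Y$ restarted at its beginning. By (A8), this fails with probability at most $e^{-c\Gamma}$. An event of probability $e^{-o(\Gamma)}$ therefore keeps at least half its probability when we also require quietness.

Second, let $|x|\le C\beta/\lambda$, let $e$ be a unit vector, and put $k=\lceil1/h\rceil$. Then $|W_k-x-Y_k|\le C$ by (A7), while $\langle e,Y_k\rangle$ has variance at least $1/\beta$. The Gaussian lower tail bound and quietness give

$$\mathbb P\big(\langle e,W_k-x\rangle\ge2,\ |W_k-x|\le R/50\big)\ge e^{-C\beta}.\tag{A9}$$

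### B.3. Reaching the First Core

Let $\mathcal B=\{|w|\le(B_0+1)\beta/\lambda\}$. Consider the target set

$$\{sv_1+y:\ s\ge2R,\ |y|\le R/32\}.\tag{A10}$$

We claim that, from every point of $\mathcal B\setminus A$, the chain reaches (A10) within $\tau=e^{o(\Gamma)}$ steps with probability at least $e^{-2\delta^2\Gamma-o(\Gamma)}$. We combine three stages by the strong Markov property.

*Stage 1: leaving a core outside $A$.* Suppose the chain starts at $x\in\mathcal C_j^\circ$ with $m_j\le1-\varepsilon$. If it starts in no core, skip this stage.

In this core, the coefficient of $\psi$ in $L_S$ is $a_j=\varepsilon(m_j-1+\varepsilon)\le0$, and $\lambda s/\beta\ge\delta F/2$. Since $\psi'(\pi-s)=\psi'(s)$, Lemma A1 applies to $\pi-s_k$, with amplitude $|a_j|$ and $f=-\delta F/2$. Thus $e^{rk}\Phi(\pi-s_k)$ is a supermartingale until exit, with $1/r=e^{o(\Gamma)}$.

By (A1), the probability of remaining in the core for $k$ steps is at most $\exp(-rk+C\beta+\beta|x|)$. This is at most $1/2$ for some $k=e^{o(\Gamma)}$. On a quiet stretch, each step has length at most $R/10$, so the exit point lies in no core. By (A7), its norm is at most $C\beta/\lambda$. The stage succeeds with probability at least $1/4$.

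*Stage 2: returning near the origin.* Let $x$ lie in no core, with $|x|\le C\beta/\lambda$. Choose $j$ to maximize $\langle v_j,x\rangle$. The segment $[0,x]$ makes an angle of at least $30^\circ$ with every other axis, so it is at distance at least $R/3$ from every other cone.

There are a unit vector $e$ and a number $b\le0$ such that

$$\mathcal C_j\subseteq\{w:\langle e,w\rangle\le b\},\qquad\langle e,x\rangle\ge b-1.$$

Indeed, write $x=sv_j+y$. If $s<R+1$, take $e=-v_j$ and $b=-R$. Otherwise $|y|>s/8-1$, and we take $e$ proportional to $y/|y|-v_j/8$ and $b=0$.

By (A9), with probability $e^{-o(\Gamma)}$ the chain moves to a point $x'$ with $\langle e,x'\rangle\ge b+1$ and $|x'-x|\le R/50$. From there, consider the gradient-free trajectory $\alpha^kx'+Y_k$, up to the first $k$ with $\alpha^k|x'|\le R/100$. This takes $e^{o(\Gamma)}$ steps.

Over this period, $\alpha^{-k}\langle e,Y_k\rangle$ has independent centered Gaussian increments of total variance at most $e^{o(\Gamma)}$. Embed it in Brownian motion. The reflection principle shows that it stays above $-1$ with probability at least $e^{-o(\Gamma)}$. In that event,

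$$\langle e,\alpha^kx'+Y_k\rangle>\alpha^kb\ge b,$$

so the trajectory avoids $\mathcal C_j$. If the stretch is quiet, it also avoids the other cones. It then coincides with the chain and ends in $\{|w|\le R/50\}$.

*Stage 3: entering the first core.* The cylinder $|y|\le R/16$ around the line spanned by $v_1$ meets no other cone. Inside it, $L_S$ depends only on $s$. Until it leaves the cylinder, the chain therefore agrees with a pair of independent chains: a one-dimensional chain $s_k$ and a gradient-free chain $y_k$. Over $e^{o(\Gamma)}$ steps, the latter stays within $R/32$ of zero with probability at least $1/2$.

The chain $s_k$ is gradient-free below $R$. After $\lceil1/(\eta\lambda)\rceil$ steps, its gradient-free version is Gaussian with mean at least $-R/50$ and variance at least $(1-e^{-2})/\lambda$. Hence $s_k$ reaches $[R,\infty)$ by that time with probability at least

$$ce^{-2\lambda R^2}=ce^{-2\delta^2\Gamma}.$$

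If it lands below $R+2$, the one-dimensional version of (A9) takes it to $[R+2,\infty)$ with probability $e^{-o(\Gamma)}$.

If it is still below $2R$, take $\Phi$ and $r$ from Lemma A2. The process $e^{rk}\Phi(s_k)$ is a supermartingale until $s_k$ leaves $(R+1,2R)$. By (A1), the probability of leaving downwards is at most

$$\Phi(R+2)/\Phi(R+1)\le1-q,\qquad q=e^{-o(\Gamma)}.$$

The probability of not leaving within $k$ steps is at most $e^{-rk}\Phi(R+2)/\Phi(2R)$, which is below $q/2$ for some $k=e^{o(\Gamma)}$. So $s_k$ reaches $[2R,\infty)$ with probability at least $q/2$. This proves the claim.

### B.4. Staying in the First Core

Start from (A10). While the chain is in $\mathcal C_1^\circ$, it agrees with the chain $s_k$ of Lemma A2, with equality in the condition on $m$, together with a gradient-free $y_k$. By (A1), (A6) and Markov's inequality,

$$\mathbb P(s_k\le b)\le e^{o(\Gamma)}\Big(e^{-rk+\beta\theta'(b-2R)}+e^{-\beta\theta'(R_1-b)}\Big).$$

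For $k\le2\Gamma/r=e^{o(\Gamma)}$, take $b=3R/2$. The bound is $e^{-\delta\Gamma/8+o(\Gamma)}$ per step, and quietness gives $|y_k|\le R/8$.

For larger $k$, take $b=R_1/2$. The bound is $e^{-\Gamma/8+o(\Gamma)}$ per step. By (A8), we have $|y_k|\le R_1/32$ except with probability $e^{-2^{-15}\Gamma+o(\Gamma)}$.

In both cases, $s_k>b$ and the stated bound on $y_k$ place the pair in the core. A union bound shows that, with probability at least $1/2$, the chain stays in $A$ for

$$\tau'=\lfloor e^{2^{-16}\Gamma}\rfloor$$

steps.

### B.5. The Stationary Law

Run the chain from $\mu$, and define

$$E_k=\{W_k\in\mathcal B\setminus A,\ \ W_l\in A\text{ for all }k+\tau\le l\le k+\tau'\}.$$

Sections B.3 and B.4 give $\mathbb P(E_k)\ge\mu(\mathcal B\setminus A)\,e^{-2\delta^2\Gamma-o(\Gamma)}$. The events $E_{i\tau}$, for $0\le i\le\lfloor\tau'/\tau\rfloor$, are pairwise disjoint. Since $2\delta^2=2^{-17}$, it follows that

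$$\mu(\mathcal B\setminus A)\le e^{-2^{-17}\Gamma+o(\Gamma)}.$$

Finally, (A7) and (A8) give $\mu(\mathcal B^c)\le e^{-\Gamma/8+o(\Gamma)}$. Thus $\mu(A)\ge1-\varepsilon$ for large $C_\varepsilon$. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 2

Fix $S$, and let $p_k$ be the law of $W_k$ given $S$. Set

$$\bar\lambda=\lambda\Big(1-\frac{\eta\lambda}2\Big),\qquad t=-\frac{\log\alpha}{\bar\lambda},\qquad V=\frac h{\alpha t}L_S.$$

Then $t=\eta(1+O(\eta\lambda))$ and $V=\beta(1+O(\eta\lambda))L_S$.

Let $Q_s$ be the Ornstein–Uhlenbeck (OU) semigroup with generator $\mathcal L=\Delta-\bar\lambda x\cdot\nabla$, where $\Delta$ is the Laplacian. Its invariant law is $\gamma=\mathcal N(0,\bar\lambda^{-1}I_d)$. One ULA step consists exactly of the map $T(x)=x-t\nabla V(x)$, followed by the OU process for time $t$.

**Lemma A3.** *Let $(\nu_s)_{0\le s\le t}$ be the marginals of an OU process, and suppose that $J(\cdot\|\nu_s)\ge2\kappa D(\cdot\|\nu_s)$ for all $s$. Suppose a map $\widetilde T$ pushes a law $\rho$ to $\nu_0$, and that $T-\widetilde T$ is bounded. Then*

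$$D(p_{k+1}\|\nu_t)\le e^{-\kappa t}D(p_k\|\rho)+(1-e^{-\kappa t})\frac{\mathbb E_{p_k}|T-\widetilde T|^2}{2\kappa t^2}.$$

*Proof.* We interpolate as in [11]. Put $b_s=e^{-\bar\lambda s}(T-\widetilde T)(W_k)/t$, and solve

$$dX_s=(-\bar\lambda X_s+b_s)\,ds+\sqrt2\,dB_s,\qquad X_0=\widetilde T(W_k).$$

Then $X_t\sim p_{k+1}$. The law $\mu_s$ of $X_s$ solves the OU Fokker–Planck equation with the additional drift $\mathbb E[b_s\mid X_s]$. For $s>0$, integration by parts and Young's inequality give

$$\frac d{ds}D(\mu_s\|\nu_s)=-J(\mu_s\|\nu_s)+\mathbb E\Big\langle b_s,\nabla\log\frac{d\mu_s}{d\nu_s}(X_s)\Big\rangle\le-\kappa D(\mu_s\|\nu_s)+\frac12\mathbb E|b_s|^2.$$

Data processing and the chain rule give $D(\mu_s\|\nu_s)\le D(p_k\|\rho)+O(s)$ as $s\to0$. Grönwall's inequality completes the proof. ∎

*Proof of Lemma 3.* Take $\widetilde T$ to be the identity, and let $\rho$ be the law at step $k$ of (2) without its gradient term. Each $\nu_s$ is Gaussian with covariance at most $\bar\lambda^{-1}I_d$, so we may take $\kappa=\bar\lambda$. By induction, the divergence of $p_k$ from this data-independent law is at most $\sup|\nabla V|^2/(2\bar\lambda)\le C\beta^2/\lambda$. Apply Lemma 1. ∎

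*Proof of Theorem 2.* Constants now depend only on $\beta$ and $B$. We construct a map within $O(t^3)$ of $T$ for which the invariant law is explicit. Define

$$U=V-\frac12(Q_tV-V)+\frac{3t}4|\nabla V|^2,\qquad U_s=-\log Q_se^{-U},\qquad\nu_s\propto e^{-U_s}\gamma.$$

The $\nu_s$ are OU marginals, and $|U_s|\le C$. By the Holley–Stroock principle [19], a perturbation of the potential with oscillation $O$ reduces the log-Sobolev constant by a factor of at most $e^{O}$. Hence we may take $\kappa=c\lambda$ in Lemma A3.

*Derivative bounds.* Put $M(x)=1+\lambda|x|$. The nuclear norm is submultiplicative under tensor products, and does not increase when two indices are contracted. Also, $\nabla^jQ_s=e^{-j\bar\lambda s}Q_s\nabla^j$. Assumption 2 therefore bounds the nuclear norms of the first five derivatives of $V$, $|\nabla V|^2$, $U$ and $e^{-U}$.

Let $g$ be any of these four functions, and let $j+2i\le5$. Each term of $\nabla^j\mathcal L^ig$ is a bounded multiple of a derivative of $g$, with some pairs of indices contracted and at most $i$ indices contracted with $\bar\lambda x$. Its norm is thus at most $CM^i$. Since $\lambda d\le B$, we also have $Q_sM^i\le CM^i$. As $Q_se^{-U}\ge c$, the chain rule yields

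$$\|\partial_s^i\nabla^jU_s(x)\|_{\rm op}\le CM(x)^i\qquad(i\le2,\ i+j\le3).\tag{A11}$$

*The transport map.* The OU equation can be written as $\partial_s\nu_s=-\nabla\cdot(\nu_s\nabla U_s)$. The velocity field $\nabla U_s$ is bounded and Lipschitz. As in [15], solve $\dot x_s=\nabla U_s(x_s)$ backwards from $x_t=x$, and define $\widetilde T(x)=x_0$. This map pushes $\nu_t$ to $\nu_0$.

By (A11), $x_s=x-(t-s)\nabla U(x)+O(t^2M)$. Using $\partial_sU_s=\mathcal LU_s-|\nabla U_s|^2$, a Taylor expansion about $(0,x)$ gives

$$\nabla U_s(x_s)=\nabla U+s\nabla\big(\mathcal LU-|\nabla U|^2\big)-\frac{t-s}2\nabla|\nabla U|^2+O(t^2M^2).$$

Integrating over $s$, we obtain

$$\widetilde T(x)=x-t\nabla\Big(U+\frac t2\mathcal LU-\frac{3t}4|\nabla U|^2\Big)(x)+O(t^3M^2).$$

The identity $Q_tV-V=\int_0^tQ_s\mathcal LV\,ds$ and the derivative bounds above give

$$\nabla(Q_tV-V-t\mathcal LV)=O(t^2M^2),$$
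$$\nabla\mathcal L(U-V)=O(tM^2),\qquad\nabla\big(|\nabla U|^2-|\nabla V|^2\big)=O(tM).$$

The first-order terms therefore cancel by the choice of $U$, and

$$|\widetilde T(x)-T(x)|\le Ct^3M(x)^2.$$

*Conclusion.* As in (A7), $W_k$ is a centered Gaussian vector with covariance at most $2\lambda^{-1}I_d$, plus a vector of norm at most $B\beta/\lambda$. Since $\lambda d\le B$, we get $\mathbb E_{p_k}M^4\le C$ for all $k$. Iterating Lemma A3 with $\rho=\nu_t$ yields

$$D(p_k\|\nu_t)\le D(p_0\|\nu_t)+Ch^4/\lambda.$$

Changing the reference measure to $\gamma$, as in [1], gives

$$D(p_k\|\gamma)\le D(p_0\|\gamma)+\mathbb E_{p_0}U_t-\mathbb E_{p_k}U_t+Ch^4/\lambda.$$

Here $D(p_0\|\gamma)\le Cd(\eta\lambda)^2\le Ch^2$. Moreover, $|U_t-V|\le CtM$ and $0\le V\le\beta+Ch$. Hence

$$D(p_k\|\gamma)\le\beta+Ch+Ch^4/\lambda.$$

Since $\gamma$ does not depend on $S$, Lemma 1 completes the proof. ∎

## Appendix D. Proof of Proposition 1

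It suffices to prove a gap of $1-12\varepsilon$ for $\varepsilon<1/20$. Put $a=\varepsilon/n$. Rescale with $\omega^2=cn^{-3}$, so that the step size satisfies the hypothesis of Lemma A2. This changes the parameters only by polynomial factors. For small $c$, it also ensures Assumption 1 for the loss below.

With the notation (A5), choose $\lambda$ so that $\Gamma=C_1\log(n/h)$, for a large constant $C_1$. Then $\lambda\le\beta$ and $R_1\ge4$. Since $\beta a\le1$, both $1/r$ and $1/\lambda$ are at most polynomial in $n/h$. Take $d=\lceil n^2/\varepsilon\rceil$ and

$$\varphi(s)=1-2\varepsilon-(1-4\varepsilon)\,\zeta(s-R_1/4)+\varepsilon\psi(s),$$

with $\zeta$ as in Appendix B.

With probability at least $1-\varepsilon$, the samples are distinct. Each sampled coordinate $s_k$ of $W_k$ then satisfies Lemma A2, because the term involving $\zeta$ can only push it upwards. We have $\mathbb E\,e^{-\beta\theta's_0}\le e^{\Gamma/2}$, so (A1) and (A6) imply

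$$\mathbb P(s_k\le R_1/2)\le C\big(e^{-rk+\Gamma}+r^{-1}e^{-\Gamma/8}\big)\le\varepsilon\qquad\text{for }k\ge2\Gamma/r.$$

Above $R_1/2$ we have $\varphi\le4\varepsilon$. Hence $\mathbb E\,L_S(W_k)\le6\varepsilon$.

A test point selects an unsampled coordinate with probability at least $1-\varepsilon$. That coordinate is centered Gaussian with variance at most $2/\lambda$, so it exceeds $R_1/4$ with probability at most $e^{-\Gamma/64}\le\varepsilon$. Below $R_1/4$ we have $\varphi\ge1-4\varepsilon$. Hence $\mathbb E\,L(W_k)\ge1-6\varepsilon$, and $\Delta_k\ge1-12\varepsilon$. ∎
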